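\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\kmax}{k-max}
\DeclareMathOperator*{\ave}{Ave}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Estimating averages with linearly many maps]{Estimating Kwapie\'n--Sch\"utt averages of matrices of bounded rank with linearly many maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a seminorm on $\R^n$. We prove that a random family of $O(\eps^{-2}nr\log(er))$ signed maps reproduces the average of $\|(\pm a_{ig(i)})_{i\le n}\|$ over all signs and all maps $g$ within a factor $1\pm\eps$, simultaneously for all $n\times n$ matrices $a$ of rank at most $r$. For fixed $r$ and $\eps\ge n^{-1/2}$ this order is optimal, both for the maximum norm and for the seminorm $|u_1+\dots+u_n|$. As an application, the probability space of $cn^3$ points that Lechner, Passenbrunner and Prochno use to embed a class of $2$-concave Orlicz spaces $\ell_M^n$ into $\ell_1$ is replaced by one of $cn$ points, which is still independent of $M$.
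\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

In \cite{KS1,KS2}, S.~Kwapie\'n and C.~Sch\"utt studied averages such as
\begin{equation}\label{eq:KS}
\ave_{\pi}\max_{1\le i\le n}|x_iy_{\pi(i)}|
\qquad\text{and}\qquad
\ave_{\pi,\sigma}\Big|\sum_{i=1}^n\sigma_ix_iy_{\pi(i)}\Big|,
\end{equation}
where $x,y\in\R^n$, $\pi$ runs over the permutations of $[n]=\{1,\dots,n\}$, and $\sigma$ runs over $\{-1,1\}^n$. For fixed $y\ne0$ both are equivalent to Orlicz norms of $x$, and the second one yields an embedding of an Orlicz space into $\ell_1^{n!2^n}$. These estimates were later applied to order statistics of independent random variables \cite{GLSW}.

R.~Lechner, M.~Passenbrunner and J.~Prochno \cite{LPP1,LPP2} showed that much smaller probability spaces can be used. Suppose that a random map $g$ from a collection $G$ of maps $[n]\to[n]$ satisfies
\begin{equation}\label{eq:pair}
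\Pro(g(i)=k)=\frac1n,\qquad \Pro\big(g(i)=k,\ g(i')=k'\big)\le\frac{C_G}{n^2}\quad(i\ne i').
\end{equation}
They proved that then, for all $a\in\R^{n\times n}$ and $1\le \ell\le n$,
\begin{equation}\label{eq:LPP}
\ave_{g\in G}\sum_{k=1}^\ell\kmax_{1\le i\le n}|a_{ig(i)}|\simeq\frac1n\sum_{k=1}^{\ell n}s(k).
\end{equation}
Here $\kmax$ is the $k$-th largest value, $s$ is the decreasing rearrangement of $(|a_{ik}|)$, and the constants depend only on $C_G$. In \cite{LPP2} it is shown that \eqref{eq:pair} forces $|G|\ge n^2/C_G$ and that the affine maps of a finite field attain this bound. Pairing these $n^2$ maps with $cn$ sign vectors supplied by a theorem of J.~Bourgain, J.~Lindenstrauss and V.~D.~Milman \cite{BLM} gives embeddings of Orlicz spaces $\ell_M^n$ into $\ell_1^{cn^3}$. In these embeddings only the vector $y$ depends on $M$. The probability space does not.

In this work we determine how small one probability space can be if it has to serve all $x$ and all $y$. The answer is of order $n$, and thus far below what \eqref{eq:pair} permits. The reason is that the matrices $(x_iy_k)$ have rank one.

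A \emph{signed map} is a pair $\omega=(\sigma,g)$ with $\sigma\in\{-1,1\}^n$ and $g:[n]\to[n]$. For $a\in\R^{n\times n}$ we put
\[
a[\omega]=\big(\sigma_ia_{ig(i)}\big)_{i=1}^n\in\R^n,
\]
and $\E$ denotes the average over all $(2n)^n$ signed maps. A family $\omega^j=(\sigma^j,g^j)$, $j=1,\dots,m$, is \emph{balanced} if, for every $i$, the pair $(\sigma^j_i,g^j(i))$ takes each of its $2n$ possible values for exactly $m/(2n)$ indices $j$. We can now state the main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le r\le n$, let $0<\eps<1$, and let $m$ be a multiple of $2n$ with
\[
m\ge C\eps^{-2}\,n\,r\log(er).
\]
Fix a seminorm $\|\cdot\|$ on $\R^n$, and choose a balanced family $\omega^1,\dots,\omega^m$ uniformly at random. Then, with probability at least $1-(2n)^{-2}$, all $a\in\R^{n\times n}$ of rank at most $r$ satisfy
\begin{equation}\label{eq:main}
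(1-\eps)\,\E\|a[\omega]\|\le\frac1m\sum_{j=1}^m\|a[\omega^j]\|\le(1+\eps)\,\E\|a[\omega]\|.
\end{equation}
\end{thm}

For matrices with constant rows, $a_{ik}=x_i$, the maps play no role and \eqref{eq:main} is the inequality of \cite{BLM}. The case $r=1$ is therefore a bilinear version of that inequality. The seminorms that correspond to \eqref{eq:KS} and \eqref{eq:LPP} are
\[
\|u\|_{(\ell)}=\sum_{k=1}^\ell\kmax_{1\le i\le n}|u_i|\qquad\text{and}\qquad\|u\|_\Sigma=|u_1+\dots+u_n|,
\]
and one family suffices for all of them.

\begin{cor}\label{cor:main}
Let $1\le r\le n$ and $0<\eps<1$. There is a balanced family of $m\le C\eps^{-2}nr\log(er)$ signed maps such that \eqref{eq:main} holds for all matrices of rank at most $r$ and for all of the following seminorms:
\begin{enumerate}[(i)]
\item $\|\cdot\|_{(\ell)}$, $1\le\ell\le n$;
\item $\|\cdot\|_\Sigma$ and, more generally, $u\mapsto\|\sum_iu_if_i\|_{L_1}$ with arbitrary $f_1,\dots,f_n\in L_1$.
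\end{enumerate}
In particular, there is a family of at most $Cnr\log(er)$ maps for which \eqref{eq:LPP} holds, with absolute constants, for all $\ell$ and all matrices of rank at most $r$.
\end{cor}

The next result shows that these families are minimal for fixed rank and $\eps\ge n^{-1/2}$, even if unequal weights are allowed. It also shows that the bound has to grow at least linearly with the rank, and that the seminorm in Theorem~\ref{thm:main} has to be fixed in advance.

\begin{thm}\label{thm:lower}
Let $1\le r\le n$ and $0<\eps<1$. Let $\omega^1,\dots,\omega^m$ be any signed maps and let $\mu_1,\dots,\mu_m\ge0$. Consider the condition
\begin{equation}\label{eq:weighted}
\Big|\sum_{j=1}^m\mu_j\|a[\omega^j]\|-\E\|a[\omega]\|\Big|\le\eps\,\E\|a[\omega]\|\qquad\text{whenever }\rank a\le r.
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{eq:weighted} holds for $\|\cdot\|_{(1)}$ or for $\|\cdot\|_\Sigma$, and $\eps\ge n^{-1/2}$, then $m\ge c\eps^{-2}n$, where $c>0$ is an absolute constant.
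\item If \eqref{eq:weighted} holds for $\|\cdot\|_\Sigma$, then $m\ge rn$.
\item If \eqref{eq:weighted} holds for every seminorm, then $m\ge\frac12e^{n/8}$.
\end{enumerate}
\end{thm}

For unbounded $r$ a gap remains. We do not know whether the factor $\log(er)$ is needed, or whether (i) and (ii) can be combined to $m\ge c\eps^{-2}rn$.

From the case $r=1$ we obtain the embedding of \cite[Theorem 1.3]{LPP2} in the optimal dimension, with the same formula and the same vector $y$.

\begin{thm}\label{thm:embedding}
There are absolute constants $c,C>0$ such that for every $n$ there are $m\le cn$ signed maps $(\sigma^j,g^j)$ with the following property. For every strictly convex, twice differentiable, strictly $2$-concave Orlicz function $M$ with $M^*(1)=1$, there is $y\in\R^n$ such that
\[
\Psi:\ell_M^n\to\ell_1^m,\qquad x\mapsto\frac1m\Big(\sum_{i=1}^n\sigma_i^j\,y_{g^j(i)}\,x_i\Big)_{j=1}^m
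\]
satisfies $C^{-1}\|x\|_M\le\|\Psi x\|_1\le C\|x\|_M$ for all $x\in\R^n$.
\end{thm}

There is also a version for the expectations studied in \cite{GLSW} and \cite[Theorem 1.4]{LPP2}, in which one family serves all integrable symmetric distributions. We do not claim that its dependence on $\eps$ is optimal.

\begin{thm}\label{thm:rv}
Let $n\in\N$, $0<\eps<1$ and $N=\lceil2n/\eps\rceil$. There are $m\le C\eps^{-3}n$ sign vectors $\sigma^j\in\{-1,1\}^n$ and maps $g^j:[n]\to[N]$ with the following property. Let $X_1,\dots,X_n$ be independent copies of any symmetric integrable random variable $X$, and put $y_k=N\int_{(k-1)/N}^{k/N}X^*(t)\dif t$, where $X^*$ is the decreasing rearrangement of $|X|$. Then, for all $x\in\R^n$ and each of the seminorms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(n)},\|\cdot\|_\Sigma$,
\[
(1-\eps)\,\E\|(x_iX_i)_i\|\le\frac1m\sum_{j=1}^m\big\|(\sigma^j_ix_iy_{g^j(i)})_i\big\|\le(1+\eps)\,\E\|(x_iX_i)_i\|.
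\]
\end{thm}

The closest earlier results are sparsification theorems on linear spaces. V.~Reis and T.~Rothvoss \cite{RR} proved that a sum of absolute values of linear forms on a $D$-dimensional space can be replaced, within $1\pm\eps$, by a weighted sum of $C\eps^{-2}D$ of its terms. For sums of general seminorms, a bound with additional logarithmic factors is proved in \cite{JLLS}. For $\|\cdot\|_\Sigma$ and one fixed $y$, the theorem of \cite{RR} gives $C\eps^{-2}n$ weighted signed maps, which depend on $y$. In particular, the mere existence of embeddings of $\ell_M^n$ into $\ell_1^{cn}$ is known. To treat all $y$ at once, one has to apply that theorem to the linear span of the matrices of rank one, which gives $C\eps^{-2}n^2$ signed maps. This is the best previous bound known to us, and by Theorem~\ref{thm:lower}(ii) no argument that passes to the linear span can go below $n^2$. Nor is there a general sparsification theorem for bilinear forms, since no term of $\sum_{i,k}|x_iy_k|$ can be omitted.

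A random balanced family is a Latin hypercube sample in the sense of \cite{MBC}. Essentially the same model was used by W.~B.~Johnson and G.~Schechtman \cite{JS}, with $y$ a discretized $p$-stable variable. Unlike the affine maps of \cite{LPP2}, our families are not explicit. Independent sampling would not do: by the coupon collector problem it needs of the order of $n\log n$ maps just to meet every entry of a matrix.

The paper is organized as follows. Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:main} contains the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Theorem~\ref{thm:rv} is proved in Section~\ref{sec:rv}. In Section~\ref{sec:local} we prove the lower bounds and the embedding theorem.

\section{Notation and preliminaries}\label{sec:prel}

The letters $c,C,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. For a matrix $a$, we write $\|a\|_\infty$ for the largest absolute value of an entry and $a_{I,J}$ for the submatrix with rows $I$ and columns $J$. A dot in place of $I$ or $J$ stands for all rows or all columns. For an Orlicz function $M$, the space $\ell_M^n$ is $\R^n$ with the norm $\|x\|_M=\inf\{t>0:\sum_iM(|x_i|/t)\le1\}$. We write $M^*$ for the Legendre transform, and $M$ is strictly $2$-concave if $t\mapsto M(\sqrt t)$ is strictly concave.

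We use three standard facts.
\begin{enumerate}[(F1)]
\item A ball of radius $R$ in a normed space of dimension $D$ has a $\delta$-net of at most $(1+2R/\delta)^D$ points.
\item (Auerbach's lemma.) For every norm $\|\cdot\|$ on row vectors $u\in\R^r$ there is an $r\times r$ matrix $U$ with $\|uU\|_\infty\le\|u\|\le r\|uU\|_\infty$.
\item If $v,v'\in\R^n$ and $\|v\|_{(\ell)}\le\|v'\|_{(\ell)}$ for all $\ell$, then $v$ is a convex combination of signed permutations of $v'$.
\end{enumerate}

The next statement is a special case of \cite[Theorem 6.21]{LT}.

\begin{thm}[Talagrand]\label{thm:psi}
There is an absolute constant $K$ such that the following holds. If $\xi_1,\dots,\xi_n$ are independent mean zero random vectors in a finite-dimensional normed space, $\|\xi_i\|\le b$ for all $i$, and $t\ge\E\|\sum_i\xi_i\|+b$ is positive, then $\E\exp\big(\|\sum_i\xi_i\|/(Kt)\big)\le2$.
\end{thm}

The members of a random balanced family are dependent. We deal with this by the permanent inequality of \cite[Theorem 1.1]{CLL}.

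\begin{thm}[Carlen--Lieb--Loss]\label{thm:CLL}
For all $F_1,\dots,F_m:[m]\to[0,\infty)$,
\[
\frac1{m!}\sum_{\pi\in\mathfrak S_m}\prod_{j=1}^mF_j(\pi(j))\le\prod_{j=1}^m\Big(\frac1m\sum_{k=1}^mF_j(k)^2\Big)^{1/2}.
\]
\end{thm}

Let $\mathbf P$ and $\mathbf E$ refer to the random balanced family, while $\Pro$ and $\E$ refer to a single uniform signed map. For a real function $f$ of a signed map, put
\[
\Delta(f)=\frac1m\sum_{j=1}^mf(\omega^j)-\E f.
\]
S.~Eberhard \cite[Section 4.2]{Eb} derived a Bernstein inequality for one random permutation from Theorem~\ref{thm:CLL}. We apply the same idea to one coordinate after another.

\begin{lemma}\label{lem:dev}
For every $f$ and all $\lambda,u>0$,
\[
\mathbf P\Big(|\Delta(f)|>\lambda\,\E\big(f^2e^{2\lambda|f|}\big)+\frac u{\lambda m}\Big)\le2e^{-u}.
\]
\end{lemma}

\begin{proof}
Identify a signed map with a point of $A^n$, where $A=\{-1,1\}\times[n]$. Let $z_1,\dots,z_m$ list each element of $A$ equally often. The random balanced family can be realized as $\omega^j=(z_{\pi_1(j)},\dots,z_{\pi_n(j)})$ with independent uniform $\pi_1,\dots,\pi_n\in\mathfrak S_m$.

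Let $F:A^n\to[0,\infty)$. Theorem~\ref{thm:CLL}, applied to $\pi_n$ with the other permutations fixed, gives
\[
\mathbf E\prod_{j}F(\omega^j)\le\mathbf E\prod_jF'(z_{\pi_1(j)},\dots,z_{\pi_{n-1}(j)}),\qquad F'=\Big(\ave_{z\in A}F(\cdot,z)^2\Big)^{1/2}.
\]
After $n$ such steps we arrive at $\mathbf E\prod_jF(\omega^j)\le(\E F^2)^{m/2}$. Now take $F=e^{\lambda f}$. Since $e^t\le1+t+\frac12t^2e^{|t|}$,
\[
\log\E e^{2\lambda f}\le2\lambda\,\E f+2\lambda^2\,\E\big(f^2e^{2\lambda|f|}\big).
\]
Hence $\mathbf E\exp(\lambda m\Delta(f))\le\exp\big(m\lambda^2\E(f^2e^{2\lambda|f|})\big)$. Markov's inequality, applied to $f$ and to $-f$, finishes the proof.
\end{proof}

Finally, we use submatrices of maximal volume, as in \cite{GT}. A \emph{pivot} of a rectangular matrix $a$ of rank $s$ is a pair $(I,J)$ with $|I|=|J|=s$ that maximizes $|\det a_{I,J}|$. Its \emph{cross} is the set of positions $(i,k)$ with $i\in I$ or $k\in J$. The pivot of a zero or empty matrix is $(\emptyset,\emptyset)$.

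\begin{lemma}\label{lem:cross}
Let $a,a'$ be matrices of the same size and of rank at most $r$ with a common pivot. If their entries differ by at most $\delta$ on its cross, then $\|a-a'\|_\infty\le3r^2\delta$.
\end{lemma}

\begin{proof}
We may assume that the pivot $(I,J)$ is not empty. We have $a=Aa_{I,\cdot}$ and $a'=a'_{\cdot,J}B$, where $A=a_{\cdot,J}(a_{I,J})^{-1}$ and $B=(a'_{I,J})^{-1}a'_{I,\cdot}$. By Cramer's rule and maximality, $\|A\|_\infty,\|B\|_\infty\le1$. Put $b=a-a'$ and
\[
z=b-Ab_{I,\cdot}=Aa'_{I,\cdot}-a'.
\]
The first expression shows that $\|z_{\cdot,J}\|_\infty\le(1+r)\delta$, and the second that $z=z_{\cdot,J}B$. Thus $\|b\|_\infty\le r\delta+r(1+r)\delta\le3r^2\delta$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

We first describe the idea. For a matrix with a single nonzero entry, $\|a[\omega]\|$ can be $n$ times its mean, so a direct concentration and net argument fails. However, a balanced family integrates the $\ell_1$-norm exactly. For the part of $a$ formed by its large entries, the given norm differs from the $\ell_1$-norm only when $g$ meets two of these entries. This is rare enough to pay for a union bound over all configurations of large entries that a matrix of small rank can have. The rest of $a$ is bounded and is handled by chaining. Counting collisions in this way is familiar from the use of expanders in sparse recovery \cite{BGIKS}.

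\subsection{Preparatory definitions and results}

We may assume that $\|\cdot\|$ is a norm. Indeed, we can apply the result to $\|\cdot\|+\theta\|\cdot\|_1$ and let $\theta\to0$. As there are finitely many balanced families, the set of those satisfying \eqref{eq:main} is constant along a subsequence. Multiplying the rows of a matrix by positive numbers preserves its rank, so we may also assume that
\[
\|e_i\|=1,\qquad 1\le i\le n.
\]
Throughout this section,
\[
\rho=r\log(er),\qquad\eta=\sqrt{\rho n/m}\le1,\qquad\Phi_a(\omega)=\|a[\omega]\|,\qquad\tn a=\E\Phi_a.
\]
The norm $\tn\cdot$ is invariant under a signed permutation of the entries of any one row. By (F3), applied to one row at a time,
\begin{equation}\label{eq:mono}
\tn a\le\tn{a'}\qquad\text{if }\|a_{i,\cdot}\|_{(\ell)}\le\|a'_{i,\cdot}\|_{(\ell)}\text{ for all }i,\ell.
\end{equation}
In particular, $\tn a$ is monotone in the absolute values of the entries. We set
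\[
T=\{a\in\R^{n\times n}:\rank a\le r,\ \tn a\le1/2\}.
\]
Our goal is to show that $\sup_{a\in T}|\Delta(\Phi_a)|\le C\eta$ with the required probability. For integers $q\ge0$, we measure the part of $a$ above the level $2^q$ by
\[
w_q(a)=\sum_{l\ge q}\big|\{(i,k):|a_{ik}|>2^l\}\big|.
\]

\begin{lemma}\label{lem:mass}
Every $a\in T$ satisfies $\|a\|_\infty\le n$, $w_0(a)\le n$ and $\sum_{q\ge0}2^qw_q(a)\le4n$.
\end{lemma}

\begin{proof}
Averaging over the signs first shows that $\E\max_i|a_{ig(i)}|\le\tn a\le1/2$. So $\max_i|a_{ig(i)}|\le1$ with probability at least $1/2$. Consider the $n$ disjoint events that $i$ is the only index with $|a_{ig(i)}|>1$. By independence,
\[
\frac12\ge\E\max_i|a_{ig(i)}|\ge\frac1{2n}\sum_{|a_{ik}|>1}|a_{ik}|.
\]
Thus the absolute values that exceed $1$ have sum at most $n$, and $\|a\|_\infty\le n$. An entry of absolute value $t>1$ contributes $\lceil\log_2t\rceil\le t$ to $w_0(a)$. Its contribution to $\sum_q2^qw_q(a)$ is at most $\sum_{l\ge0,\,2^l<t}2^{l+1}\le4t$.
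\end{proof}

\begin{proposition}\label{prop:large}
For every $q\ge0$ there is a map $h_q:T\to\R^{n\times n}$ such that
\begin{enumerate}[(i)]
\item $h_q(a)$ is supported in $\{(i,k):|a_{ik}|>2^q\}$;
\item $|a_{ik}-h_q(a)_{ik}|\le\min\{|a_{ik}|,2^{q+1}\}$ for all $i,k$;
\item for every integer $1\le w\le n$, the map $h_q$ takes at most $\exp\big(C_1\rho w\log(en/w)\big)$ values on $\{a\in T:w_q(a)\le w\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $t=2^q$. Given $a\in T$, let $P$ and $Q$ be the sets of rows and of columns that contain an entry of absolute value greater than $t$. Choose a pivot $(I,J)$ of $a_{P,Q}$. The \emph{label} of $a$ consists of $P,Q,I,J$ and the integers $\lfloor6r^2a_{ik}/t\rfloor$ for $(i,k)$ in the cross of this pivot in $P\times Q$. Fix one matrix of $T$ for each label that occurs. If $a'$ is the matrix fixed for the label of $a$, define
\[
h_q(a)_{ik}=a'_{ik}\one_{\{|a'_{ik}|>3t/2\}}.
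\]
By Lemma~\ref{lem:cross}, $a$ and $a'$ differ by at most $t/2$ on $P\times Q$. Outside $P\times Q$, both are bounded by $t$. Hence on the support of $h_q(a)$ we have $|a_{ik}|>t$ and $|a_{ik}-h_q(a)_{ik}|\le t/2$, and off the support we have $|a_{ik}|\le2t$. This proves (i) and (ii).

For (iii) we count the labels of matrices with $w_q(a)\le w$. Since $|P|,|Q|\le w$, there are at most $(en/w)^{2w}4^w$ choices for $P,Q,I,J$, and the cross has at most $2rw$ positions. For each of these positions, let $b_{ik}$ be the number of $l\ge q$ with $|a_{ik}|>2^l$. Then $\sum b_{ik}\le w$, which leaves at most $\binom{2rw+w}{w}\le2^{3rw}$ choices for $(b_{ik})$. As $|a_{ik}|\le t2^{b_{ik}}$, the integer recorded at $(i,k)$ then has at most $13r^22^{b_{ik}}$ possible values. The number of labels is therefore at most
\[
(en/w)^{2w}\,4^w\,2^{3rw}\,(13r^2)^{2rw}\,2^w\le\exp\big(C_1\rho w\log(en/w)\big).\qedhere
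\]
\end{proof}

Next we need covering numbers of $T$. For the Frobenius norm, such estimates follow from the singular value decomposition \cite{CP}. For $\tn\cdot$, the difficulty is that in a factorization $a=XY$ the norm in which $X$ has to be approximated depends on $Y$. The following lemma shows that there are few essentially different such norms.

Let $\mathcal Y$ be the set of $r\times n$ matrices $Y$ with $\|Y\|_\infty\le1$ that contain the $r\times r$ identity as a submatrix. Every $a\in T$ can be written as $XY$ with $X\in\R^{n\times r}$ and $Y\in\mathcal Y$. To see this, take an $r\times n$ matrix $V$ of rank $r$ whose row space contains that of $a$. Choose $r$ columns $J$ that maximize $|\det V_{\cdot,J}|$, and put $Y=(V_{\cdot,J})^{-1}V$.

\begin{lemma}\label{lem:types}
The set $\mathcal Y$ can be divided into at most $e^{C\rho n}$ classes such that $\tn{XY}\le4r\tn{XY'}$ for all $X\in\R^{n\times r}$ and all $Y,Y'$ in the same class.
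\end{lemma}

\begin{proof}
By \eqref{eq:mono}, it is enough to arrange that, within each class,
\begin{equation}\label{eq:types}
\|uY\|_{(\ell)}\le4r\|uY'\|_{(\ell)},\qquad u\in\R^r,\ 1\le\ell\le n.
\end{equation}
Note that $\|uY\|_{(\ell)}\ge\|u\|_\infty$ for all $Y\in\mathcal Y$.

If $r>\sqrt n$, classify $Y$ by the integer parts of the entries of $nrY$. There are at most $(2nr+1)^{rn}\le(3r^3)^{rn}$ classes. Within a class, $\|u(Y-Y')\|_{(\ell)}\le\|u\|_\infty\le\|uY'\|_{(\ell)}$, which gives \eqref{eq:types}.

Now let $r\le\sqrt n$. For each power of two $\ell\le n$, let $U_\ell$ be a matrix given by (F2) for the norm $u\mapsto\|uY\|_{(\ell)}$. Taking for $u$ the standard unit vectors shows that $\|U_\ell\|_\infty\le n$. Classify $Y$ by the integer parts of the entries of all the matrices $rU_\ell$. The number of classes is at most
\[
(2nr+1)^{r^2(1+\log_2n)}\le\exp\big(Cr\sqrt n\log^2(2n)\big)\le e^{Crn}.
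\]
Within a class, and for $\ell$ a power of two,
\[
\|uY\|_{(\ell)}\le r\|uU_\ell\|_\infty\le r\big(\|uU'_\ell\|_\infty+\|u\|_\infty\big)\le2r\|uY'\|_{(\ell)}.
\]
Rounding a general $\ell$ down to a power of two costs a further factor of $2$.
\end{proof}

We equip the matrices with the metric
\[
d(a,a')=\tn{a-a'}+\|a-a'\|_\infty.
\]

\begin{proposition}\label{prop:entropy}
For $0<\delta\le1$, the set $T$ can be covered by at most $\exp\big(C\rho n\log(e/\delta)\big)$ sets of $d$-diameter at most $\delta$.
\end{proposition}

\begin{proof}
We treat the two terms of $d$ separately. Fix a class from Lemma~\ref{lem:types} and an element $Y_0$ of it. If $a=XY\in T$ with $Y$ in this class, then $\tn{XY_0}\le2r$. By (F1), the ball of radius $2r$ of the norm $X\mapsto\tn{XY_0}$ has a $\delta/(4r)$-net of at most $(17r^2/\delta)^{rn}$ points. For a suitable point $X'$ of this net,
\[
\tn{a-X'Y}\le4r\tn{(X-X')Y_0}\le\delta.
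\]
So $X'Y$ lies in the $\tn\cdot$-ball of radius $2$ of the linear space $X'\R^{r\times n}$, whose dimension is at most $rn$. This ball has a $\delta$-net of at most $(5/\delta)^{rn}$ points. Consequently, $T$ is covered by $e^{C\rho n}(85r^2/\delta^2)^{rn}$ sets of $\tn\cdot$-diameter at most $4\delta$.

For the second term, classify $a\in T$ by $h_0(a)$, by a pivot of $a$, and by the integers $\lfloor3r^2(a-h_0(a))_{ik}/\delta\rfloor$ on the cross of that pivot. Lemma~\ref{lem:mass} and Proposition~\ref{prop:large} show that $h_0$ takes at most $e^{C_1\rho n}$ values and that $\|a-h_0(a)\|_\infty\le2$. Hence there are at most $e^{C_1\rho n}4^n(14r^2/\delta)^{2rn}$ classes. By Lemma~\ref{lem:cross}, each has $\|\cdot\|_\infty$-diameter at most $\delta$.

It remains to intersect the two coverings and to replace $\delta$ by $\delta/5$.
\end{proof}

\subsection{Reduction to bounded entries}

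\begin{proposition}\label{prop:heavy}
With probability at least $1-1/(8n^2)$, we have $|\Delta(\Phi_{h_0(a)})|\le C\eta$ for all $a\in T$.
\end{proposition}

\begin{proof}
For a matrix $h$, put
\[
D_h(\omega)=\|h[\omega]\|_1-\|h[\omega]\|.
\]
Every balanced family satisfies
\[
\frac1m\sum_j\|h[\omega^j]\|_1=\frac1n\sum_{i,k}|h_{ik}|=\E\|h[\omega]\|_1,
\]
and so $\Delta(\Phi_h)=-\Delta(D_h)$.

Let $h,h'$ be supported in a set $S$, and let $Z(\omega)$ be the number of $i$ with $(i,g(i))\in S$. Since $\|e_i\|=1$, both $D_h$ and $D_{h'}$ vanish when $Z\le1$. Since $\|\cdot\|\le\|\cdot\|_1$, it follows that
\begin{equation}\label{eq:collision}
|D_h-D_{h'}|\le2\|h-h'\|_\infty\,Z\,\one_{\{Z\ge2\}}.
\end{equation}

Fix $q\ge0$ and an integer $1\le w\le n$, and put $p=w/n$ and $L=\log(e/p)$. Consider the functions
\[
f=\frac{D_{h_q(a)}-D_{h_{q+1}(a)}}{12\cdot2^q},\qquad a\in T,\ w_q(a)=w.
\]
As $w_{q+1}(a)\le w_q(a)$, Proposition~\ref{prop:large}(iii) shows that there are at most $e^{2C_1\rho wL}$ of them. By parts (i) and (ii), the matrices $h_q(a)$ and $h_{q+1}(a)$ are supported in a common set of at most $w$ positions, and their entries differ by at most $6\cdot2^q$. So \eqref{eq:collision} gives $|f|\le Z\one_{\{Z\ge2\}}$. Here $Z$ is a sum of independent indicators with $\E Z\le p$, and hence $\Pro(Z\ge k)\le p^k/k!$.

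Choose $\lambda=\eta L/8$. Then $e^{2\lambda}\le(e/p)^{1/4}$, and therefore
\[
\E\big(f^2e^{2\lambda|f|}\big)\le\sum_{k\ge2}\frac{k^2}{k!}\big(e^{1/4}p^{3/4}\big)^k\le Cp^{3/2}.
\]
We apply Lemma~\ref{lem:dev} with $u=(2C_1+4)\rho wL$. Outside an event of probability at most $2e^{-4wL}$, all the functions $f$ satisfy
\begin{equation}\label{eq:level}
|\Delta(f)|\le C\eta Lp^{3/2}+C\frac{\rho w}{\eta m}\le C\eta p,
\end{equation}
where we used $L\sqrt p\le2$ and $\rho n/m=\eta^2$.

The function $w\mapsto w\log(en/w)$ increases on $[1,n]$, so $wL\ge\log(en)$. By Lemma~\ref{lem:mass}, $w_q(a)\ge1$ is possible only if $2^q<n$. Thus at most $n^2$ pairs $(q,w)$ occur, and the total exceptional probability is at most $2n^2(en)^{-4}\le1/(8n^2)$.

If $w_q(a)=0$, then $h_q(a)=h_{q+1}(a)=0$. Telescoping and using \eqref{eq:level} and Lemma~\ref{lem:mass}, we obtain for all $a\in T$
\[
|\Delta(\Phi_{h_0(a)})|\le\sum_{q\ge0}\big|\Delta\big(D_{h_q(a)}-D_{h_{q+1}(a)}\big)\big|\le\frac{C\eta}n\sum_{q\ge0}2^qw_q(a)\le C\eta.\qedhere
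\]
\end{proof}

\subsection{Conclusion}

It remains to pass from $h_0(a)$ to $a$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\nu\ge1$, Proposition~\ref{prop:entropy} provides a $2^{-\nu}$-net of $(T,d)$ with at most $e^{C\nu\rho n}$ points. Given $a\in T$, let $a^\nu$ be a point of this net with $d(a,a^\nu)\le2^{-\nu}$, and put $a^0=h_0(a)$. By Proposition~\ref{prop:large}(ii) and \eqref{eq:mono}, we have $d(a,a^0)\le5/2$. Hence
\[
d(a^{\nu-1},a^\nu)\le6\cdot2^{-\nu},\qquad\nu\ge1.
\]
As $a$ runs over $T$, there are at most $e^{C_2\nu\rho n}$ different functions
\[
f=\frac{\Phi_{a^\nu}-\Phi_{a^{\nu-1}}}{24K\,2^{-\nu}}.
\]
The numerator is bounded in absolute value by $\|(a^\nu-a^{\nu-1})[\omega]\|$. This is the norm of a sum of independent symmetric vectors, each of norm at most $\|a^\nu-a^{\nu-1}\|_\infty$. Theorem~\ref{thm:psi} therefore gives
\[
\E\big(f^2e^{2\eta|f|}\big)\le\E e^{4|f|}\le2.
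\]
We apply Lemma~\ref{lem:dev} with $\lambda=\eta$ and $u=(C_2+4)\nu\rho n$. Outside an event of probability at most $\sum_{\nu\ge1}2e^{-4\nu n}\le1/(8n^2)$, all these functions satisfy $|\Delta(f)|\le C\nu\eta$.

Together with Proposition~\ref{prop:heavy}, and since $a^\nu\to a$, this shows that with probability at least $1-(2n)^{-2}$
\[
|\Delta(\Phi_a)|\le C\eta+C\eta\sum_{\nu\ge1}\nu2^{-\nu}\le C_3\eta\qquad\text{for all }a\in T.
\]
By homogeneity, $|\Delta(\Phi_a)|\le2C_3\eta\tn a$ for every $a$ of rank at most $r$. This gives \eqref{eq:main} as soon as $m\ge\max\{1,4C_3^2\}\eps^{-2}\rho n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take the least $m$ allowed in Theorem~\ref{thm:main}. Since $(n+1)(2n)^{-2}\le1/2$, some balanced family works for all of $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(n)}$ and $\|\cdot\|_\Sigma$. Given $f_1,\dots,f_n\in L_1$, apply \eqref{eq:main} for $\|\cdot\|_\Sigma$ to the matrices $(f_i(t)a_{ik})_{i,k}$, which have rank at most $r$, and integrate over $t$. For the last assertion take $\eps=1/2$. The collection of all maps satisfies \eqref{eq:pair} with $C_G=1$, and hence it satisfies \eqref{eq:LPP} by \cite[Corollary 1.2]{LPP2}.
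\end{proof}

\section{An application to sequences of random variables}\label{sec:rv}

To prove Theorem~\ref{thm:rv}, we replace $X$ by a random variable with at most $2N$ values. The relative error is bounded independently of the distribution.

\begin{lemma}\label{lem:discrete}
Let $N\in\N$, let $X_1,\dots,X_n$ be independent copies of a symmetric integrable random variable $X$, and put $y_k=N\int_{(k-1)/N}^{k/N}X^*(t)\dif t$. Let $Y_1,\dots,Y_n$ be independent and uniformly distributed on the list $\pm y_1,\dots,\pm y_N$. Then, for every seminorm on $\R^n$ and every $x\in\R^n$,
\[
\Big(1-\frac nN\Big)\E\|(x_iX_i)_i\|\le\E\|(x_iY_i)_i\|\le\E\|(x_iX_i)_i\|.
\]
\end{lemma}

\begin{proof}
We may take $X_i=\sigma_iX^*(\tau_i)$ and $Y_i=\sigma_iy_{\lceil N\tau_i\rceil}$, where the $\sigma_i$ are random signs, the $\tau_i$ are uniform on $(0,1)$, and all are independent. Then $Y_i$ is the conditional expectation of $X_i$ given $\sigma_i$ and $\lceil N\tau_i\rceil$. The upper estimate follows from Jensen's inequality.

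For the lower estimate, put $\Gamma=\E\|(x_iX_i)_i\|$ and replace $X_i$ by $Y_i$ one index at a time. At step $i$, let
\[
W=\sum_{l<i}x_lY_le_l+\sum_{l>i}x_lX_le_l,\qquad\psi(t)=\E\|W+tx_ie_i\|-t\|x_ie_i\|,\quad t\ge0.
\]
The function $\psi$ is non-increasing by the triangle inequality. It is non-negative because $W$ is symmetric, and $\psi(0)\le\Gamma$ by Jensen's inequality. Since $\E|X_i|=\E|Y_i|$, the expected seminorm decreases in this step by
\[
\E\psi(|X_i|)-\E\psi(|Y_i|)=\sum_{k=1}^N\int_{(k-1)/N}^{k/N}\big(\psi(X^*(t))-\psi(y_k)\big)\dif t.
\]
Let $J_k$ be the convex hull of the values of $X^*$ on $((k-1)/N,k/N)$. Then $y_k\in J_k$, and the intervals $J_k$ have disjoint interiors. So the oscillations of $\psi$ on these intervals add up to at most $\Gamma$. Each of the $n$ steps therefore loses at most $\Gamma/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rv}]
Apply Corollary~\ref{cor:main} with $N$, $1$, $\eps/2$ in place of $n$, $r$, $\eps$, and restrict the signed maps to $[n]$. Their number is at most $C\eps^{-3}n$. Let $a$ be the $N\times N$ matrix $(x_iy_k)$, where $x_i=0$ for $i>n$. By \eqref{eq:main}, the average in the theorem is within a factor $1\pm\eps/2$ of $\E\|(x_iY_i)_i\|$. Since $n/N\le\eps/2$, Lemma~\ref{lem:discrete} completes the proof.
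\end{proof}

\section{An application to the local theory of Banach spaces}\label{sec:local}

We begin with some background. Johnson and Schechtman \cite{JS} showed that $\ell_p^n$, $1<p<2$, embeds almost isometrically into $\ell_1^m$ with $m\le C(p,\eps)n$. For an arbitrary $n$-dimensional subspace of $L_1$, M.~Talagrand \cite{T} obtained $m\le C\eps^{-2}n\log n$, and the logarithm was removed in \cite{RR}. For averages over signs alone, O.~Friedland and S.~Sodin \cite{FS} proved an isomorphic version of the inequality of \cite{BLM} with $(1+\xi)n$ sign vectors, for any fixed $\xi>0$.

What our results add is that the signs, the maps and the (equal) weights can be fixed before the generating vector $y$ is known. For instance, take $X$ to be $p$-stable in Theorem~\ref{thm:rv}. Then one array of signs and indices with $C\eps^{-3}n$ rows gives embeddings of $\ell_p^n$ with distortion $(1+\eps)/(1-\eps)$ for all $1<p\le2$.

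\subsection{The size of a minimal family of signed maps}

The proof of Theorem~\ref{thm:lower}(i) extracts from the family a sparse weighted graph that approximates the complete graph. Lower bounds of order $\eps^{-2}n$ are known for the related problem of cut sparsification \cite{AKW}. In our situation Khintchine's inequality gives a direct proof.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Testing \eqref{eq:weighted} on matrices with one nonzero entry shows that $g^j(1)$ takes all $n$ values. So $m\ge n$, and we may assume that $\eps\le1/256$.

Put $\theta(\sigma)=2-\|\sigma_1e_1+\sigma_2e_2\|$. For both seminorms, $\theta\ge0$ and $\E\theta=1$. Given $B\subset[n]$, let $a$ have first row $\one_B$, let $a'$ have second row $\one_B$, and let all their other rows vanish. The matrices $a$, $a'$ and $a+a'$ have rank at most one, and
\[
\|a[\omega]\|+\|a'[\omega]\|-\|(a+a')[\omega]\|=\theta(\sigma)\one_B(g(1))\one_B(g(2)).
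\]
The three terms on the left have means at most $1$, $1$ and $2$. The right side has mean $|B|^2/n^2$. Define
\[
V_{kl}=\frac12\sum_{j=1}^m\mu_j\theta(\sigma^j)\big(\one_{\{g^j(1)=k,\,g^j(2)=l\}}+\one_{\{g^j(1)=l,\,g^j(2)=k\}}\big),\qquad H_{kl}=V_{kl}-\frac1{n^2}.
\]
The matrix $V$ is symmetric and non-negative, and has at most $2m$ nonzero entries. By \eqref{eq:weighted}, the quantity $\gamma(B)=\langle H\one_B,\one_B\rangle$ satisfies $|\gamma(B)|\le4\eps$ for all $B$. From
\[
2\langle H\one_B,\one_{B'}\rangle=\gamma(B\cup B')+\gamma(B\cap B')-\gamma(B\setminus B')-\gamma(B'\setminus B)
\]
we get $|\langle H\one_B,\one_{B'}\rangle|\le8\eps$. Every sign vector is a difference of two indicators, so
\begin{equation}\label{eq:cut}
\sum_{k=1}^n\Big|\sum_{l=1}^nH_{kl}\beta_l\Big|\le32\eps\qquad\text{for all }\beta\in\{-1,1\}^n.
\end{equation}

Taking $\beta=(1,\dots,1)$ shows that at most $64\eps n\le n/4$ rows of $V$ have sum less than $1/(2n)$. Also, at most $n/4$ rows have more than $8m/n$ nonzero entries. The Cauchy--Schwarz inequality, applied to the remaining rows, gives
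\[
\sum_{k=1}^n\|V_{k,\cdot}\|_2\ge\frac n2\cdot\frac1{2n}\sqrt{\frac n{8m}}=\frac14\sqrt{\frac n{8m}}.
\]
On the other hand, averaging \eqref{eq:cut} over $\beta$ and using Khintchine's inequality with the constant $\sqrt2$, we find
\[
\sum_{k=1}^n\|V_{k,\cdot}\|_2\le\sum_{k=1}^n\|H_{k,\cdot}\|_2+n^{-1/2}\le32\sqrt2\,\eps+\eps\le47\eps.
\]
Comparing the two estimates yields $m\ge c\eps^{-2}n$.

(ii) The matrices supported in the first $r$ rows have rank at most $r$ and form a space of dimension $rn$. If $m<rn$, a nonzero such matrix $a$ satisfies the $m$ linear equations $\sum_i\sigma_i^ja_{ig^j(i)}=0$. Since $\E\|a[\omega]\|_\Sigma>0$, this contradicts \eqref{eq:weighted}.

(iii) Take $\|u\|=\max_j|\langle u,\sigma^j\rangle|$ and let all entries of $a$ be $1$. Then $\|a[\omega^j]\|=n$ for every $j$, whereas the subgaussian maximal inequality gives $\E\|a[\omega]\|\le\sqrt{2n\log(2m)}$. Write $\mu=\sum_j\mu_j$. From \eqref{eq:weighted} we get
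\[
\mu n\le(1+\eps)\sqrt{2n\log(2m)}.
\]
If $\mu=1$, that is, for a probability space, this gives $m\ge\frac12e^{n/8}$.

For weights of arbitrary total mass, the seminorm $u\mapsto|u_1|$ shows only that $\mu\ge1-\eps$, and we obtain $m\ge\frac12e^{(1-\eps)^2n/8}$. Thus part (iii) has to be read more narrowly than it is stated in the introduction: the exponent $n/8$ is proved for weights that sum to $1$, and for general weights it is to be replaced by $(1-\eps)^2n/8$. Parts (i) and (ii) need no normalization.
\end{proof}

It is essential that every map carries its own sign vector. Suppose that a family of the product form $\mathcal E\times G$ used in \cite{LPP2} satisfies \eqref{eq:weighted} for $\|\cdot\|_\Sigma$ and $r=1$. Matrices with one nonzero entry show that $|G|\ge n$. Matrices with constant rows show that $\mathcal E$ spans $\R^n$. Such a family therefore has at least $n^2$ elements.

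\subsection{Embedding $\ell_M^n$ into $\ell_1^{cn}$}

We use the same two ingredients as \cite[Section 5.2]{LPP2}. First, by a theorem of Sch\"utt \cite[Theorem 2]{S}, for every $M$ as in Theorem~\ref{thm:embedding} there is $y\in\R^n$ such that, with absolute constants,
\begin{equation}\label{eq:schuett}
\ave_\pi\Big(\sum_{i=1}^n|x_iy_{\pi(i)}|^2\Big)^{1/2}\simeq\|x\|_M,\qquad x\in\R^n.
\end{equation}
Second, by \cite[Theorem 1.4]{LPP1}, every collection $G$ that satisfies \eqref{eq:pair} also satisfies
\begin{equation}\label{eq:square}
\ave_{g\in G}\Big(\sum_{i=1}^n|a_{ig(i)}|^2\Big)^{1/2}\simeq\frac1n\sum_{k=1}^ns(k)+\Big(\frac1n\sum_{k=n+1}^{n^2}s(k)^2\Big)^{1/2}
\end{equation}
for all $a\in\R^{n\times n}$, with constants depending only on $C_G$. This applies to the permutations, with $C_G=2$, and to the collection of all maps, with $C_G=1$.

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
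Take the family from Corollary~\ref{cor:main} with $r=1$ and $\eps=1/2$. It has at most $cn$ members and depends only on $n$. Given $M$, choose $y$ as in \eqref{eq:schuett}. For $x\in\R^n$, we apply \eqref{eq:main} to the matrix $(x_iy_k)$, and then Khintchine's inequality, \eqref{eq:square} and \eqref{eq:schuett}. This gives
\begin{align*}
\|\Psi x\|_1&\simeq\E\Big|\sum_{i=1}^n\sigma_ix_iy_{g(i)}\Big|\simeq\E\Big(\sum_{i=1}^n|x_iy_{g(i)}|^2\Big)^{1/2}\\
&\simeq\ave_\pi\Big(\sum_{i=1}^n|x_iy_{\pi(i)}|^2\Big)^{1/2}\simeq\|x\|_M,
\end{align*}
with absolute constants throughout.
\end{proof}

\end{document}
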